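# On Learning, Lower Bounds and the Price of Keeping a Promise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkovich [26] proved that an efficient randomized learning algorithm for a circuit class $\mathcal C$ yields lower bounds against $\mathcal C$ for $\mathsf{BPP}/1$ and $\mathsf{BPTIME}(n^{\omega(1)})/1$, and asked whether the advice bit can be removed. The only nonrelativizing ingredient of his proof is a $\mathsf{PSPACE}$-complete language that is downward self-reducible and self-correctable. We determine what this ingredient can give without advice.

1. There is an oracle relative to which such a language exists and all circuits are exactly learnable in randomized polynomial time, yet $\mathsf{BPP}$, and even randomized quasipolynomial time, has circuits of size $O(n^9)$.
2. Any $\mathsf{PSPACE}$-relativizing proof that removes the bit would separate $\mathsf{NP}$ from logarithmic space.
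3. The bit can be removed at running time $\tau(\tau(n))$, whenever some finite iterate of $\tau$ is exponential.

The first two results hold for all slower running times, apart from oscillating ones, so the threshold is sharp. Relative to the same oracle, the compactness property proposed in [26] as a way to remove the bit is false.

## 1 Introduction

A learning algorithm for a circuit class exposes a weakness of the class, and one expects to turn that weakness into an explicit hard function. Fortnow and Klivans [9] made this precise. For deterministic exact learners, Klivans, Kothari and Oliveira [16] obtained $\mathsf P\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ for every $k$. For randomized learners, the first lower bounds were only for $\mathsf{BPEXP}$ [9,16].

Volkovich [26] brought the randomized case down to the polynomial scale, using a padding idea of Santhanam [22]. He showed that if $\mathcal C$ is exactly learnable with high probability, or PAC learnable with membership queries, then

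$$\mathsf{BPP}/1\not\subseteq \mathsf{SIZE}(n^k)[\mathcal C]\ \text{ for every }k,\qquad \mathsf{BPTIME}(n^{\omega(1)})/1\not\subseteq\mathsf{P/poly}[\mathcal C].\tag{1}$$

The advice bit tells the machine whether the learner has been given enough time. Without it, the machine may accept with probability close to one half, and then it defines no language. Volkovich asked whether the bit can be removed. Later work weakened the assumption on the learner, with conclusions for exponential time [20,3]. The same bit appears in the lower bound for $\mathsf{ZPP}^{\mathsf{MCSP}}/1$ [12], where Hirsch and Volkovich [11] recently avoided it by passing to a nondeterministic class. To our knowledge, the question for $\mathsf{BPP}$ has remained open.

The known barriers do not explain this. There are oracles, even of low degree, relative to which randomized exponential time has small circuits [1,7]. A barrier for (1) needs two more things. It must supply a learner for all circuits, including circuits that query the learner. It must also supply the Trevisan–Vadhan language [25] on which the proof rests. These two together force a lower bound for $\mathsf{BPEXP}$, so the construction has to be sensitive to the running time. We give such a construction.

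### 1.1 Our Results

Call an oracle $W$ *convenient* if, relative to $W$, some $\mathsf{PSPACE}$-complete language is downward self-reducible and self-correctable. The proof of (1) is valid relative to every convenient oracle.

Let $t^{(j)}$ denote the $j$-fold composition of $t$. Call a time bound $t$ *tame* if

$$\log\log t^{(j)}(n)\le(\log n)^{o(1)}\quad\text{for every } j.$$

Quasipolynomial bounds are tame, and so is $2^{2^{(\log\log n)^c}}$ for every $c>1$. Our main result is unconditional.

**Theorem 1.** *For every tame time bound $t$ there is a convenient oracle $W$ such that:*

1. *Relative to $W$, the class of all $W$-oracle circuits is exactly learnable with high probability in polynomial time, from equivalence queries alone.*
2. $\mathsf{BPTIME}^W(t)\subseteq\mathsf{SIZE}^W(n^9)$.

By (1), the same oracle satisfies $\mathsf{BPP}^W/1\not\subseteq\mathsf{SIZE}^W(n^k)$ for every $k$. So relative to $W$ both lower bounds in (1) hold with the bit, and both fail without it.

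Volkovich showed that the bit could be removed if $\mathsf{PromiseBPP}$ were *deterministically compact* [26, Definition 9 and Lemma 3]. His argument relativizes to convenient oracles, which gives the following.

**Corollary 1.** *Relative to some convenient oracle, $\mathsf{PromiseBPP}$ is not deterministically compact with respect to the class of all circuits.*

Hirahara, Lu and Ren [10] call a statement *$\mathsf{PSPACE}$-relativizing* if it holds relative to every oracle in $\mathsf{PSPACE}$. All such oracles are convenient, so (1) is $\mathsf{PSPACE}$-relativizing.

**Theorem 2.** *Let $t$ be tame. If $\mathsf{NP}=\mathsf{LOGSPACE}$, then the oracle in Theorem 1 can be chosen in $\mathsf{PSPACE}$. Hence a $\mathsf{PSPACE}$-relativizing proof that randomized exact learnability of $\mathcal C$ implies $\mathsf{BPP}\not\subseteq\mathsf{SIZE}(n^9)[\mathcal C]$, or implies $\mathsf{BPTIME}(t)\not\subseteq\mathsf{P/poly}[\mathcal C]$, would show that $\mathsf{NP}\ne\mathsf{LOGSPACE}$.*

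The restriction to tame bounds is essentially optimal. Call $\tau$ *fractional-exponential* if, for some $a$, we have $\tau^{(a)}(n)\ge2^n$ for all large $n$.

**Theorem 3.** *Let $\tau$ be a fractional-exponential time bound. Relative to every convenient oracle, including the empty one, if $\mathcal C$ is PAC learnable with membership queries then $\mathsf{BPTIME}(\tau\circ\tau)\not\subseteq\mathsf{P/poly}[\mathcal C]$.*

Only oscillating bounds fall between the two cases. If $\tau$ is tame, then so is $\tau\circ\tau$. If $\tau$ is not tame, then $\log\log\tau^{(j)}(n)\ge(\log n)^\varepsilon$ infinitely often, for some $j$ and $\varepsilon>0$. When this inequality holds for all large $n$, applying it twice gives $\tau^{(2j)}(n)\ge2^n$.

Theorems 1 and 2 are barriers, and they do not decide whether the bit can be removed in the unrelativized world. Section 6 describes the techniques that they leave open.

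### 1.2 Our Techniques and Ideas

**One Learner for Many Oracles.** We build the oracle in regions of increasing length. Each region stores the predictions of a halving algorithm [2,6] for circuits that query earlier regions. As in [27], it also stores truth tables of machines.

The difficulty is that changing one early bit can change most of what later regions should contain. However, the halving algorithm can serve a whole list of possible pasts at once, at the cost of logarithmically many extra mistakes. Truth tables can be stored for the whole list too, since a circuit can hardwire the index of the true past. Thus many different pasts have one common valid future.

**Encode the Machine or Break Its Promise.** We assign a default answer to each machine, input and past. Suppose that many disjoint changes to a region all flip this answer. In their common future the machine cannot detect all of the changes, and we use this to make it break its promise.

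Otherwise the answer has low block sensitivity. We then adapt the decision tree arguments of [5,19] to show that reserving a few addresses keeps the answer fixed. In this case it can be recorded in advance.

**Making the Oracle Convenient.** Default answers are defined by quantifying over later regions, and a tame machine sees few regions. As a result, the construction runs in exponential time if $\mathsf P=\mathsf{NP}$. Theorem 2 then follows by the method of [10].

For Theorem 1 we run the construction over a base oracle relative to which $\mathsf P=\mathsf{NP}=\oplus\mathsf P$ and $\mathsf{PSPACE}=\mathsf{EXP}$. The collapse of $\oplus\mathsf P$ makes arithmetization available. To build the base oracle, we combine the idea of deriving collapses from circuit lower bounds [4] with a Hilbert function argument of the kind used in [23].

Theorem 3 is an iterated translation argument in the style of [14,17].

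### 1.3 Organization

Section 2 fixes notation. Section 3 contains the main construction and the proof of Theorem 2. Theorems 1 and 3 are proved in Sections 4 and 5, and Section 6 lists open questions.

## 2 Preliminaries

We write $B\oplus O$ for the disjoint union of two oracles. Polynomial-space machines make queries of polynomial length. A probabilistic machine *keeps the promise* on an input if one of its two outputs has probability at least $2/3$.

The size of a circuit counts its wires. The length of its description is polynomial in its size, and is at least its number of inputs, its number of gates and the fan-in of each gate. As in [26], circuit classes are closed under fixing inputs. The suffix $[\mathcal C]$ restricts a size class to circuits from $\mathcal C$.

An *equivalence query* proposes a hypothesis circuit. It is answered by "correct" or by an arbitrary counterexample. A randomized exact learner receives a bound on the description length of the target. It runs in time polynomial in that bound and finds a correct hypothesis with high probability. Exact learners yield PAC learners [2].

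**Definition 1 (Time Bounds).** A *time bound* is a nondecreasing function $t(n)=n^{\omega(1)}$ that can be computed from $n$ in binary in time polynomial in $\log t(n)$. By changing finitely many values, we assume $t(n)\ge n^3$.

We use the formulation of conveniently hard languages from [11].

**Definition 2 (Convenient Oracles).** An oracle $W$ is *convenient* if some $\mathsf{PSPACE}^W$-complete language $L$ has the following polynomial-time algorithms, both with access to $W$.

1. **Downward self-reduction:** a deterministic algorithm that computes $L|_n$ from an oracle for $L|_{n-1}$.
2. **Self-correction:** for some constant $c$, a randomized algorithm that computes $L|_n$ at any given point, with high probability, from an oracle that is $n^{-c}$-close to $L|_n$.

Trevisan and Vadhan [25, Theorem 4.3] showed that the empty oracle is convenient.

We also need approximate counting in its relativized form [24]. There is a deterministic polynomial-time algorithm that, given $1^u$ and a $\Sigma_2^S$ oracle for a set $S\subseteq\{0,1\}^u$, outputs a number $\mathrm{est}(S)$ with

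$$|S|/1.1\le\mathrm{est}(S)\le1.1\,|S|.$$

The number $\mathrm{est}(S)$ depends only on the set $S$, and not on how $S$ is described.

## 3 Learning without Lower Bounds

In this section we prove the following.

**Theorem 4.** *For every oracle $B$ and tame $t$ there is an oracle $O$ such that $W=B\oplus O$ satisfies items 1 and 2 of Theorem 1. Moreover, if $\mathsf P^B=\mathsf{NP}^B$ then $O\in\mathsf{EXP}^B$.*

We replace $t$ by the tame bound $t\circ t$ to absorb constant factors. Let $M_1,M_2,\dots$ list the probabilistic oracle machines, each stopped after $t(|x|)$ steps. It suffices to give circuits for every $M_j$ that keeps the promise on all inputs.

### 3.1 Regions, Pages and Default Answers

Let $\ell_0$ be a large constant, chosen so that $t(n)\le2^{n/100}$ for $n\ge\ell_0$. Let $\ell_k=\ell_{k-1}^3$. The oracle $O$ contains only strings of lengths $\ell_1,\ell_2,\dots$.

*Region $k$* is the characteristic vector of $O$ at length $\ell_k$, and its coordinates are called *addresses*. A *$k$-prefix* is an assignment to regions $1,\dots,k$. Machines and circuits run on a prefix have access to $B$ as well. If $Y$ is a region and $E$ is a set of addresses, then $Y\triangle E$ is $Y$ with the bits in $E$ flipped, and $Y\setminus E$ is $Y$ with those bits set to zero.

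Whenever we discuss region $k$, we write $\lambda=\ell_{k-1}$. The first $\lambda^2$ bits of an address select a *slot*, and the content of a slot is a *page*. The remaining $\lambda^3-\lambda^2$ bits select an entry of the page. We use two kinds of entries.

- A *prediction entry* is indexed by $(h,z)$. Here $|z|\le\lambda$, and $h$ is a sequence of fewer than $3\lambda$ labeled examples of length $|z|$.
- A *table entry* is indexed by $(a,i,x)$, where $a<2^\lambda$, $i\le k$ and $|x|\le\lambda$.

These indices take $O(\lambda^2)$ bits. We encode them so that $z$ and $x$ appear verbatim. Unused entries are zero.

For an input $x$, put $m=10t(|x|)+1$. Let $K(x)$ be the least $K$ with $\ell_K\ge t(|x|)$. No $M_j$ on input $x$ can query a region after $K(x)$.

**Definition 3 (Default Answers).** Let $X$ be a $(k-1)$-prefix. For $j\le k$ and $|x|\le\lambda$ we define a bit $g_{j,x}(X)$ and a set $H_{j,x}(X)$ of addresses in region $k$. We use three auxiliary objects, defined for $j\le k+1$.

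- The set of *reserved* addresses is $Z_j(X)=\bigcup_{i<j,\ |x|\le\lambda}H_{i,x}(X)$.
- Let $\mathcal X=(X^0,X^1,\dots)$ be a list of at most $2^\lambda$ many $(k-1)$-prefixes. The page $\pi_j(\mathcal X)$ has $g_{i,x}(X^a)$ in table entry $(a,i,x)$, for $i<j$. To define its prediction entry $(h,z)$, let $S_b$ be the set of pairs $(a,C)$ such that $C$ is a circuit description of length at most $\lambda$ that, on the prefix $X^a$, agrees with $h$ and maps $z$ to $b$. The entry is $1$ iff $\mathrm{est}(S_1)>\mathrm{est}(S_0)$.
- The *default region* $D_j(X)$ is obtained by putting the page $\pi_j((X))$ of the one-element list in every slot, and then setting $Z_j(X)$ to zero.

If $k>K(x)$, let $H_{j,x}(X)=\emptyset$, and let $g_{j,x}(X)$ be the *verdict* of $M_j$ on $x$ and $X$. The verdict is $1$ iff the estimate of the set of accepting coin strings in $\{0,1\}^{t(|x|)}$ is at least $2^{t(|x|)-1}$.

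If $k\le K(x)$, let $H_{j,x}(X)$ be the lexicographically first set $H$ of at most $2m^4$ addresses such that $U=D_j(X)\setminus H$ satisfies

$$g_{j,x}(X,U\triangle E)=g_{j,x}(X,U)\quad\text{whenever }|E|\le m\text{ and }E\cap(Z_j(X)\cup H)=\emptyset.\tag{2}$$

Take $H_{j,x}(X)=\emptyset$ if there is no such set. In either case put

$$g_{j,x}(X)=g_{j,x}\big(X,\ D_j(X)\setminus H_{j,x}(X)\big).$$

The definition is by induction on $j$ and, for fixed $j$ and $x$, by downward induction on $k$. If $M_j$ keeps the promise on $x$, then its verdict is its likely output.

Since $m\le2^{\lambda/50}$, we have $|Z_j(X)|\le2^{2\lambda}$. Call a set of addresses *sparse* if it has at most $2^{3\lambda}$ elements. A sparse set meets at most a $4^{-k-3}$ fraction of the slots.

**Definition 4 (Admissible Regions).** A page is *$j$-correct* for $X$ if the following hold.

- (a) For no circuit $C$ with a description of length at most $\lambda$, evaluated on the prefix $X$, are there points $z_1,\dots,z_{3\lambda}$ such that the page mispredicts each $C(z_u)$ from the history $(z_v,C(z_v))_{v<u}$.
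- (b) For some $a$, table entry $(a,i,x)$ equals $g_{i,x}(X)$ for all $i<j$ and $|x|\le\lambda$.

A region is *$j$-admissible* over $X$ if it vanishes on $Z_j(X)$ and at most a $4^{-j}$ fraction of its pages fail to be $j$-correct. It is *strongly* $j$-admissible if this fraction is at most $4^{-j-1}$.

A $(j+1)$-admissible region is strongly $j$-admissible, and it vanishes on every $H_{j,x}(X)$.

**Lemma 1.** *The page $\pi_j(\mathcal X)$ is $j$-correct for every member of $\mathcal X$.*

*Proof.* Condition (b) is immediate. For (a), consider the pairs $(a,C)$ that agree with the history. Initially there are fewer than $2^{2\lambda+1}$, and the true pair always remains. If the page mispredicts a label $b$, then $\mathrm{est}(S_b)\le\mathrm{est}(S_{1-b})$, so $|S_b|\le1.21|S_{1-b}|$. Hence at most a $0.55$ fraction of the pairs survive each mistake. Finally, $2^{2\lambda+1}\cdot0.55^{3\lambda}<1$. ∎

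Suppose we fill all slots with $\pi_j(\mathcal X)$ and then alter a sparse set. By Lemma 1, the result is strongly $j$-admissible over $X\in\mathcal X$, provided that it vanishes on $Z_j(X)$.

### 3.2 Stars

Throughout this subsection $X$ is a $(k-1)$-prefix, $j\le k$ and $|x|\le\lambda$.

**Definition 5 (Stars).** A *$(j,x)$-star* over $X$ is a sequence $Y_0,\dots,Y_m$ of $j$-admissible regions such that:

- the sets on which $Y_1,\dots,Y_m$ differ from $Y_0$ are pairwise disjoint;
- $g_{j,x}(X,Y_a)\ne g_{j,x}(X,Y_0)$ for every $a\ge1$.

A star can exist only when $k\le K(x)$. If there is none, the default answer is stable.

**Lemma 2.** *Suppose there is no $(j,x)$-star over $X$. If $Y$ is strongly $j$-admissible and vanishes on $H_{j,x}(X)$, then $g_{j,x}(X,Y)=g_{j,x}(X)$.*

*Proof.* We may assume $k\le K(x)$. Write $\gamma(V)=g_{j,x}(X,V)$ and $Z=Z_j(X)$, and say "strong" for strongly $j$-admissible.

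**Step 1.** *If $V,V'$ are strong and $\gamma(V)\ne\gamma(V')$, then $\gamma(V'\triangle E)\neq\gamma(V')$ for some set $E$ of fewer than $m$ addresses on which $V$ and $V'$ differ.*

We walk from $V$ towards $V'$. While the current region differs from $V'$ in at least $m$ addresses, call the first $m$ of them the *window*. Flip a bit of the window whose flip preserves $\gamma$.

We must check that such a bit exists. After the last address of the window, the current region equals $V$. Up to that address, it equals $V'$ outside the window. So every slot that misses the window holds its page from $V$ or its page from $V'$.

The current region and its $m$ single-bit modifications therefore vanish on $Z$, and in each of them the fraction of incorrect pages is at most $2\cdot4^{-j-1}+4^{-k-3}\le4^{-j}$. They are $j$-admissible and do not form a star, so some flip preserves $\gamma$. The walk ends at a region $V'\triangle E$ as required.

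**Step 2.** *Every strong $V'$ has a set $c(V')$ of fewer than $m^2$ addresses such that $\gamma(V)=\gamma(V')$ for every strong $V$ that agrees with $V'$ on $c(V')$.*

Take a maximal family of pairwise disjoint sets $E$ with $|E|\le m$, $E\cap Z=\emptyset$ and $\gamma(V'\triangle E)\ne\gamma(V')$. It has fewer than $m$ members, since there is no star. Let $c(V')$ be its union. If some $V$ violated the claim, Step 1 would give a further member of the family.

**Step 3.** *Some set $H$ of at most $2m^4$ addresses satisfies (2).*

Put $G_0=\emptyset$, $V_i=D_j(X)\setminus G_i$ and $G_{i+1}=G_i\cup c(V_i)$. Let $H=G_{2m^2}$ and $U=D_j(X)\setminus H$. Suppose that (2) fails for $U'=U\triangle E$. All regions in this step are strong, by the remark after Lemma 1.

For each $i<2m^2$, choose $U_i\in\{U,U'\}$ with $\gamma(U_i)\ne\gamma(V_i)$. The regions $U_i$ and $V_i$ must differ at some address $p_i\in c(U_i)\cap c(V_i)$. Otherwise, overwriting $U_i$ by $V_i$ on $c(V_i)$ would give a strong region on which, by Step 2, $\gamma$ takes both values.

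Now $U_i$ vanishes on $H\supseteq c(V_i)$, so $V_i$ has a $1$ at $p_i$. Hence $p_i$ lies in $G_{i+1}$ but not in $G_i$. We have found $2m^2$ distinct addresses in $c(U)\cup c(U')$, which is impossible.

**Step 4.** By Step 3, the set $H=H_{j,x}(X)$ satisfies (2). Let $U=D_j(X)\setminus H$. Both $Y$ and $U$ are strong and vanish on $Z\cup H$. If $\gamma(Y)\ne\gamma(U)$, then Step 1 contradicts (2). So $\gamma(Y)=\gamma(U)=g_{j,x}(X)$. ∎

Given a star $Y_0,\dots,Y_m$, we define its *common future* $F_{k+1},\dots,F_{K(x)}$ one region at a time. Let $\mathcal X$ be the list of the $m+1$ prefixes $(X,Y_a,F_{k+1},\dots,F_{i-1})$. To obtain $F_i$, fill every slot with $\pi_j(\mathcal X)$, and then set $Z_j(X')\cup H_{j,x}(X')$ to zero for every $X'\in\mathcal X$.

The union of these sets is sparse. So over every $X'\in\mathcal X$, the region $F_i$ is strongly $j$-admissible and vanishes on $H_{j,x}(X')$.

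Let $R_a$ be the set of coin strings on which $M_j(x)$ outputs $g_{j,x}(X,Y_a)$ when run on the prefix $(X,Y_a,F_{k+1},\dots,F_{K(x)})$. The *weak point* of the star is the first $Y_a$ that minimizes $\mathrm{est}(R_a)$.

**Lemma 3.** *If $Y_a$ is the weak point, then $R_a$ has probability less than $2/3$.*

*Proof.* Run $M_j(x)$ on $Y_0$ and the common future. It makes at most $t(|x|)<m/10$ queries, and the sets on which $Y_1,\dots,Y_m$ differ from $Y_0$ are disjoint. So for some $b\ge1$, it queries the set belonging to $Y_b$ with probability less than $0.1$.

The sets $R_0$ and $R_b$ refer to opposite outputs, so $\Pr[R_0]+\Pr[R_b]<1.1$. One of them has probability below $0.55$. Therefore $\Pr[R_a]<1.21\cdot0.55<2/3$. ∎

### 3.3 The Construction

Let $J_k$ be the largest $j$ with $1\le j\le k$ and

$$\big\lceil\log\log t^{(2j)}(\ell_k)\big\rceil^{2j+3}\le\log\ell_k,\tag{3}$$

or $0$ if there is none. Since $t$ is tame, $J_k\to\infty$.

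We maintain a set of *retired* machines and at most one *attack*. An attack consists of a pair $(j,x)$ and the common future of a $(j,x)$-star. We call $j$ its index. Stage $k$ fills region $k$, given the prefix $X$ built so far.

1. If there is an attack with index greater than $J_k$, cancel it.
2. Call a pair $(j,x)$ *eligible* if $j\le J_k$, $|x|\le\lambda$ and $M_j$ is not retired. If there is an attack on $(j',x')$, require also that $j<j'$ or $(j,x)=(j',x')$.
3. If some eligible pair has a star over $X$, take the least such $j$, and then the first such $x$ and the first star. Set region $k$ to the weak point of the star. Launch an attack on $(j,x)$ with its common future, replacing any previous attack.
4. Otherwise, set region $k$ to $F_k$ if there is an attack, and to $D_{J_k+1}(X)$ if there is none.
5. If there is an attack on $(j,x)$ and $k=K(x)$, end it and retire $M_j$.

Let $O$ be the resulting oracle, and let $W=B\oplus O$. A region filled under an attack with index $j$ is $j$-admissible. Any other region is $(J_k+1)$-admissible.

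**Lemma 4.** *Every retired machine breaks the promise relative to $W$. For each $j$, attacks with index $j$ occur at only finitely many stages.*

*Proof.* Suppose $M_j$ is retired by an attack on $(j,x)$. Consider the last launch of that attack, say at stage $k$ with weak point $Y_a$. At each later stage up to $K(x)$, the pair $(j,x)$ was eligible and had no star, and we followed the common future. By Lemma 2, $g_{j,x}$ did not change during these stages.

So the verdict of $M_j(x)$ relative to $W$ is $g_{j,x}(X,Y_a)$. By Lemma 3, the machine outputs its verdict with probability less than $2/3$. Hence it breaks the promise.

The second claim is proved by induction on $j$. From some stage on, $J_k\ge j$ and there are no attacks with smaller index. After that, an attack on $(j,x)$ can be replaced only by an attack on the same pair. It therefore retires $M_j$ at stage $K(x)$. ∎

*Proof (of Theorem 4, items 1 and 2).* We begin with the learner. Given a bound $s$ on the description length of the target, take the least $k\ge1$ with $\lambda=\ell_{k-1}\ge s$. The target queries only $B$ and regions before $k$.

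The learner picks a random slot of region $k$ and starts with the empty history $h$. It proposes the function that maps $z$ to entry $(h,z)$ of that slot, which is a single oracle gate. If it receives a counterexample, it appends the example and its correct label to $h$, and repeats.

Region $k$ is $1$-admissible, so with probability at least $3/4$ the chosen page satisfies condition (a). In that case one of the first $3\lambda$ hypotheses is correct. Independent repetitions reduce the failure probability. The running time is polynomial in $s$, because $\ell_k=O(s^9)$.

Now suppose $M_j$ keeps the promise on all inputs. By Lemma 4 it is never retired. Moreover, at all large stages $k$ we have $J_k\ge j$ and no attack has index at most $j$. At such a stage there is no $(j,x)$-star with $|x|\le\lambda$, since otherwise step 3 would launch such an attack. Also, region $k$ is $(j+1)$-admissible. Lemma 2 shows that filling region $k$ preserves $g_{j,x}$ for all $|x|\le\lambda$.

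Let $n$ be large, let $k$ be least with $\ell_{k-1}\ge n$, and let $X$ be the $(k-1)$-prefix of $O$. For $|x|=n$, the bit $g_{j,x}(X)$ is preserved by all later stages. It therefore equals the likely output of $M_j^W(x)$.

Some slot of region $k$ is $(j+1)$-correct. For a suitable $a$, its entry $(a,j,x)$ equals $g_{j,x}(X)$ for all $x$ of length $n$. Hardwiring the slot, $a$ and $j$ gives a circuit with one oracle gate, of fan-in $\ell_k+1\le n^9$. ∎

### 3.4 The Complexity of the Oracle

The next lemma completes the proof of Theorem 4.

**Lemma 5.** *If $\mathsf P^B=\mathsf{NP}^B$, then stage $k$ can be carried out in time $2^{O(\ell_k^2)}$ with oracle $B$.*

*Proof.* All algorithms and circuits in this proof have oracle $B$. The polynomial hierarchy collapses to $\mathsf P^B$. So given a circuit, we can in polynomial time compute the estimate of the set it accepts, or find the first witness of an $\exists\forall$ statement about it. Algorithms convert to circuits with polynomial overhead. Thus applying either operation to a subroutine multiplies the exponent of its running time by a constant. Below, $c$ is a sufficiently large constant, independent of $k$.

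Put $j=J_k$, $T=t^{(2j)}(\ell_k)$ and $d=\lceil\log\log T\rceil$. The definition of $g_{i,x}$ looks ahead only to regions of length at most $t(|x|)^3\le t^{(2)}(|x|)$. It refers to other pairs $(i',x')$ only with $i'<i$ and with $|x'|$ at most that length. Consequently, all lengths and machine running times that arise from stage $k$ are at most $T$. Since $\ell_r\ge2^{2^r}$, all region numbers that arise are at most $d$.

Regions after $k$ are too long to write down. We therefore *present* a prefix by a circuit that computes its bits. We claim that $g_{i',x}$ and $H_{i',x}$, for all $i'\le i$, can be computed from a presentation of size at most $S$, where $S\ge T$, in time $S^{e_i}$. Here

$$e_0=1,\qquad e_i=(c\,e_{i-1})^{d+1}.$$

Assume the claim for $i-1$. A table entry of $\pi_i$ takes one call to the algorithm for smaller indices. A prediction entry takes two estimates. Membership in $Z_i(X)$ takes an existential quantifier over calls for smaller indices. So we obtain a presentation of $(X,D_i(X))$ in time $S^{O(e_{i-1})}$.

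The set $H_{i,x}(X)$ is the first witness of the $\exists\forall$ statement (2). Its quantifiers range over $\mathrm{poly}(T)$ bits, and its matrix evaluates $g_{i,x}$ on prefixes that are one region longer. Thus each remaining region up to $K(x)$ multiplies the exponent by at most $ce_{i-1}$. The verdict at the end takes one estimate. This proves the claim, and solving the recurrence gives

$$\log e_j\le2(d+1)^j\log c.$$

In stage $k$ we store prefixes with at most $k$ regions explicitly, including the list of prefixes of the current attack. By (3) we have $T\le2^{\ell_k}$, so we may take $S=2^{O(\ell_k)}$. Testing admissibility, or writing down $F_k$ or $D_{j+1}(X)$, takes $2^{O(\ell_k)}$ steps and calls to the algorithms above. Finding a star is an existential search over $2^{O(\ell_k)}$ bits.

To find the weak point, we build presentations of the common future one region at a time and then take estimates. Each region multiplies the exponent by at most $ce_j$.

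Altogether the stage takes time $S^e$, where $e\le(ce_j)^{d+1}$. For large $k$, condition (3) gives

$$\log e\le3(d+1)^{j+1}\log c\le d^{2j+3}\le\log\ell_k .$$

Hence the time is $2^{O(\ell_k^2)}$. ∎

*Proof (of Theorem 2).* If $\mathsf{NP}=\mathsf{LOGSPACE}$, then $\mathsf P=\mathsf{NP}$ and, by padding, $\mathsf{EXP}=\mathsf{PSPACE}$. Theorem 4 with $B=\emptyset$ gives $W\in\mathsf{PSPACE}$. Relative to $W$, the class of all circuits is learnable and both stated lower bounds fail. ∎

## 4 Making the Oracle Convenient

To prove Theorem 1 we make the collapse assumptions true relative to a base oracle. We first show that the support of a low-degree polynomial cannot avoid a large Hamming ball.

**Lemma 6.** *Let $P$ be a polynomial of degree at most $\Delta$ on $\mathbb F_2^N$, and let $S=P^{-1}(1)$. For every Hamming ball $\Gamma$ of radius $r\ge\Delta$,*

$$|S\cap\Gamma|\ge\frac{|S|}{2^N}\binom N{\le r-\Delta}.$$

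*Proof.* Consider the space of functions $PQ$ with $\deg Q\le r-\Delta$. They vanish outside $S$. They have degree at most $r$, so they are determined by their values on $\Gamma$. Hence the dimension of the space is at most $|S\cap\Gamma|$.

The space is isomorphic to the space of restrictions to $S$ of polynomials of degree at most $r-\Delta$. By [15,18], this has dimension at least $|S|2^{-N}\binom N{\le r-\Delta}$.

For completeness, order the multilinear monomials by a graded monomial order. Those that are not combinations of earlier monomials on $S$ are independent on $S$, and they form a down-closed family of size $|S|$. The Harris–Kleitman inequality, applied to this family and the family of monomials of degree at most $r-\Delta$, gives the bound. ∎

**Lemma 7.** *There is an oracle $B$ with $\mathsf P^B=\mathsf{NP}^B=\oplus\mathsf P^B$ and $\mathsf{PSPACE}^B=\mathsf{EXP}^B$.*

*Proof.* The oracle has a free part $A$ and a derived part. For each description $C$ of an oracle circuit, two designated strings of length $|C|^2$ belong to the derived part. They record whether $C^B$ is satisfiable and whether it has an odd number of satisfying assignments. Since $C$ queries only shorter strings, $A$ determines $B$. For every $A$ we get $\mathsf P^B=\mathsf{NP}^B=\oplus\mathsf P^B$.

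The free part has a *block* of $2^{|x|^2}$ bits for each string $x$. Let $A_n$ consist of the blocks with $|x|=n$, so that it has $N=2^{n^2+n}$ bits.

Fix an oracle machine $\mathcal U$ that runs in time $2^n$ and decides an $\mathsf{EXP}^B$-complete language for every $B$. We will arrange that the majority of block $x$ is $\mathcal U^B(x)$ whenever $|x|\ge n_0$, for a large constant $n_0$. This gives $\mathsf{EXP}^B=\mathsf{PSPACE}^B$.

Set the blocks with $|x|<n_0$ to zero. At step $n\ge n_0$ we fix $A_n$, together with bits $y_x$ for $|x|=n$, so that block $x$ has majority $y_x$. Let $\mathcal E_n$ be the event that $\mathcal U^B(x)=y_x$ for all $x$ with $n_0\le|x|\le n$. We maintain

$$\Pr[\mathcal E_n]\ge2^{-4\cdot2^n}\tag{4}$$

over a uniform choice of $A_{n+1},A_{n+2},\dots$. Each value $\mathcal U^B(x)$ depends on finitely many blocks, so (4) for all $n$ implies $\mathcal U^B(x)=y_x$ in the end.

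**Choosing the bits.** Before step $n$, the event $\mathcal E_{n-1}$ has probability at least $2^{-2\cdot2^n}$. So we can choose $(y_x)_{|x|=n}$ such that $\mathcal E_n$ has probability at least $\delta=2^{-3\cdot2^n}$ when $A_n,A_{n+1},\dots$ are uniform.

Let $\Gamma$ be the Hamming ball of radius $r=\lfloor N/2-N^{0.6}\rfloor$ around the string in which each block $x$ is filled with $y_x$. Let $\mu$ be the distribution in which $A_n$ is uniform in $\Gamma$ and the later blocks are uniform.

**Approximating the event.** Consider the bits of $B$ at lengths up to $2^n$, as functions of $A$. The recursion that defines them has depth at most $\log n+1$. On a fixed input, a circuit $C$ is a decision tree of depth at most $|C|\le2^n$ in earlier bits of $B$, and hence a polynomial of that degree.

A parity does not increase the degree. By Razborov's method [21], an OR has a probabilistic polynomial over $\mathbb F_2$ of degree $v$ and error $2^{-v}$. Take $v=2^{n+3}$. By a union bound, for every $A$, all these bits of $B$ are computed correctly except with probability $2^{-6\cdot2^n}$.

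The event $\mathcal E_n$ is a decision tree of depth at most $2^{2n+1}$ in these bits. By averaging, some polynomial $P$ of degree $\Delta=2^{O(n\log n)}=N^{o(1)}$ computes it with error at most $\eta=2^{-5\cdot2^n}$ under both the uniform distribution and $\mu$.

**Moving to the ball.** We have

$$\binom N{r-\Delta}\Big/\binom Nr\ \ge\ \big(1-O(N^{-0.4})\big)^{\Delta}\ \ge\ \frac12,\qquad|\Gamma|\le N\binom Nr .$$

Apply Lemma 6 for each setting of the later blocks, and average. This gives $\Pr_\mu[P=1]\ge(\delta-\eta)/(2N)$.

Next condition on the distance of $A_n$ from the center of $\Gamma$. By Hoeffding's inequality for sampling without replacement, the probability that some block $x$ fails to have majority $y_x$ is at most

$$2^n\exp\big(-2N^{-0.8}\,2^{n^2}\big)\le\eta.$$

So under $\mu$, the event $\mathcal E_n$ holds and all majorities are right with probability at least

$$\frac{\delta-\eta}{2N}-2\eta\ \ge\ \frac{\delta}{4N}\ \ge\ 2^{-4\cdot2^n}.$$

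Some choice of $A_n$ therefore has the right majorities and satisfies (4). ∎

**Lemma 8.** *If $\mathsf P^B=\oplus\mathsf P^B$, then $B$ is convenient.*

*Proof.* The alternating characterization of polynomial space relativizes. Hence some $\mathsf{PSPACE}^B$-complete language has the form $\{x:\exists y_1\forall y_2\cdots R(x,y)\}$, with polynomially many Boolean quantifiers and $R\in\mathsf P^B$.

Trevisan and Vadhan [25, Lemma 4.1 and Theorem 4.3] start from a polynomial of polynomially bounded degree, over a field $\mathbb F_{2^u}$, that agrees with the matrix $R$ on Boolean points. They apply quantifier and degree-reduction operators to it, and combine the resulting polynomials into a downward self-reducible and self-correctable complete language. The only further property of the starting polynomial that they use is that it can be evaluated in polynomial time.

We take the multilinear extension of $R$. Its value at a point is a sum of exponentially many elements of $\mathbb F_{2^u}$, each computable in $\mathsf P^B$. Every bit of this sum is a $\oplus\mathsf P^B$ predicate, so the value is computable in $\mathsf P^B$. ∎

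*Proof (of Theorem 1).* Take $B$ from Lemma 7 and $W=B\oplus O$ from Theorem 4. Then $O\in\mathsf{EXP}^B=\mathsf{PSPACE}^B$, so $\mathsf{PSPACE}^W=\mathsf{PSPACE}^B$. The language given by Lemma 8 is therefore complete for $\mathsf{PSPACE}^W$, and $W$ is convenient. ∎

## 5 Lower Bounds without Advice

In this section all computations are relative to a convenient oracle, and $L$ is the language from Definition 2. We assume that $\mathcal C$ is PAC learnable with membership queries. The following lemma is the learning argument of [13,9,16,26].

**Lemma 9.** *Let $S(r)\ge r$ be nondecreasing and computable in time $\mathrm{poly}(r)$. If $L\in\mathsf{SIZE}(S)[\mathcal C]$, then $L\in\mathsf{BPTIME}(S^{O(1)})$.*

*Proof.* Learn $L|_1,\dots,L|_r$ in turn under the uniform distribution, each to the accuracy required by the self-corrector. Answer the queries for $L|_i$ by the downward self-reduction, using the self-corrected hypothesis for $L|_{i-1}$. Reduce the error of each step so that a union bound applies. ∎

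*Proof (of Theorem 3).* Put $t=\tau\circ\tau$, and suppose that $\mathsf{BPTIME}(t)\subseteq\mathsf{P/poly}[\mathcal C]$. We construct nondecreasing functions $T_i$, computable in time $\mathrm{poly}(r)$, such that $L\in\mathsf{BPTIME}(T_i)$. Start with $T_0(r)=2^{r^c}$ for a suitable constant $c$.

Given $T_i$, let $N_i(r)$ be the least $N>r$ with $t(N)\ge T_i(r)$. It can be found in time $\mathrm{poly}(r)$ by binary search. The padded language

$$\{x01^p:\ x\in L,\ |x|+1+p\ge N_i(|x|)\}$$

is in $\mathsf{BPTIME}(t)$, and so has polynomial-size circuits from $\mathcal C$. Fixing the padding gives circuits of size $N_i(r)^{O(1)}$ for $L|_r$. By Lemma 9 we may take $T_{i+1}=N_i^{c_i}$ for some integer $c_i\ge1$.

Since $\tau$ is superpolynomial, for each $i$ and all large $r$ the following hold.

- If $N_i(r)=r+1$, then $N_{i+1}(r)=r+1$.
- If $N_i(r)>r+1$, then $\tau(T_{i+1}(r))\le\tau(\tau(N_i(r)-1))<T_i(r)$.

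Fix $a$ with $\tau^{(a)}(n)\ge2^n$ for large $n$. Suppose that $N_{2a-1}(r)>r+1$ for a large $r$. Then the second case applies to every $i<2a$, and

$$2^{2^r}\le\tau^{(2a)}(r)\le\tau^{(2a)}(T_{2a}(r))\le T_0(r),$$

which is false. Hence $T_{2a}$ is polynomially bounded, and $\mathsf{PSPACE}\subseteq\mathsf{BPP}$.

Let $\sigma(n)=\min(\tau(n),2^{\lfloor n/2\rfloor})$. In space $\sigma(n)^{O(1)}$ we can find the first function of the first $\lceil2\log\sigma(n)\rceil$ input bits that has no circuit with a description of length at most $\sigma(n)$. This defines a language outside $\mathsf{P/poly}$. By padding, it lies in $\mathsf{BPTIME}(\sigma^{O(1)})\subseteq\mathsf{BPTIME}(t)$, a contradiction. ∎

## 6 Discussion and Open Questions

For arguments that are valid relative to every convenient oracle, the value of the advice bit is now determined. With the bit, a learner gives a superpolynomial lower bound at any superpolynomial running time. Without it, fractional-exponential time is sufficient and, oscillating bounds aside, necessary.

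Our oracle is not a low-degree extension, so Theorem 1 is not an algebrization barrier in the sense of [1]. It leaves room for arguments that arithmetize the learner or its hypotheses, as the pseudodeterministic construction of [8] does with the property it is given. An algebrized version of Theorem 1 would need a low-degree oracle relative to which all circuits are learnable while $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Lemma 3 fails in that setting, because changing one Boolean value changes the extension almost everywhere. Can the bit be removed by such arguments?

Our results say nothing about the advice bit in Santhanam's lower bound for $\mathsf{MA}/1$ [22]. Lemma 2 needs low block sensitivity for both answers, and a Merlin–Arthur protocol guarantees it for only one.

Finally, the proof relies on the freedom a learner has in choosing its predictions. An exact algorithm for $\mathsf{MCSP}$ has no such freedom. We do not know whether a similar barrier applies to the advice bit in the lower bound for $\mathsf{ZPP}^{\mathsf{MCSP}}/1$ [12].
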